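\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cleveref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title[Symmetry of Information and $f$-Divergences]{Symmetry of Information Characterizes $f$-Divergences among Regular Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A divergence measures the dependence of a random variable $B$ on a random variable $A$ through the mean divergence of the conditional laws of $B$ from its marginal law.
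For an $f$-divergence, this information is unchanged when $A$ and $B$ trade places.
We prove the converse for divergences that are regular, meaning differentiable in the first argument at the diagonal, on any fixed pair of finite alphabets with at least two letters each.
We assume neither a sum form nor a data processing inequality.
The generator $f$ is convex exactly when the divergence is convex in its first argument.
The characterization is also stable.
If a continuous divergence gives an information that is symmetric to within $\eps$ on all finite alphabets, then this information is within $C\eps$ of an $f$-information, where $C$ is an absolute constant.
For Jensen gaps of continuous functions, a single pair of alphabets suffices, and the approximant is a multiple of Shannon's mutual information.
\end{abstract}

\maketitle

\section{Introduction}

Write $\Delta_n$ for the probability simplex on $n$ letters and $\Delta_n^*$ for its relative interior.
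Each function $f:[0,\infty)\to\R$ with $f(1)=0$ generates an $f$-divergence \cite{AliSilvey,Csiszar67}
\begin{align}
    D_f(\vx,\vq)=\sum_{j=1}^n q_j\, f(x_j/q_j)\;,\qquad \vx\in\Delta_n,\ \vq\in\Delta_n^*\;. \label{eq:fdiv}
\end{align}
We do not make convexity of $f$ part of this definition.
Familiar cases include:
\begin{itemize}
    \item The Kullback--Leibler (KL) divergence, generated by $f(r)=r\log r-r+1$.
    \item Pearson's $\chi^2$-divergence, generated by $f(r)=(r-1)^2$.
\end{itemize}

The standard characterizations of $f$-divergences start from a divergence that is already a sum $\sum_j\delta(x_j,q_j)$ over the letters.
They then use data processing or sufficiency to find the summand \cite{PardoVajda,Csiszar08,Amari}.
Even with the sum form granted, data processing does not force an $f$-divergence on two letters \cite{Jiao}.
For Bregman divergences a different kind of characterization is available.
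Chodrow \cite{Chodrow} showed that they are the only divergences whose mean divergence from the centroid equals a Jensen gap.
Hu and Wang \cite{HuWang} have since characterized scalar Jensen gaps themselves.

Chodrow's condition abstracts the equality of two formulas for the mutual information $I(A;B)$.
Both formulas treat $A$ and $B$ differently, so neither displays the identity $I(A;B)=I(B;A)$.
Here we ask which divergences retain that identity.
Two results are close to this question.
A symmetric reduction in entropy leads to the fundamental equation of information, whose regular solutions are classical \cite{Tverberg,AczelDaroczy}.
Wang and Gohari \cite{WangGohari} start inside the class of $f$-informations and show that a conditional form of symmetry singles out Shannon's.

We show that, among divergences differentiable at the diagonal, symmetry alone produces the whole of \eqref{eq:fdiv}, including the sum form.
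For strictly convex differentiable divergences on at least four letters, it is enough that the two directions rank joint distributions alike, if we allow a factor depending on $\vq$.
Most of our work goes into stability theorems for continuous divergences, with constants that do not depend on the alphabets.

\section{\texorpdfstring{$f$}{f}-Divergences and Two Informations}

Throughout, $m,n\geq2$.
A \emph{table} is a nonnegative $m\times n$ matrix $P$ of total mass one whose row marginal $\vp$ and column marginal $\vq$ are positive.
We regard it as the joint law of $(A,B)$.
Its \emph{row profiles} $\vx_i=P_{i\cdot}/p_i$ form a data set with weights $\vp$ and centroid $\vq$.
Its \emph{ratios} are the numbers $r_{ij}=P_{ij}/(p_iq_j)$.

\begin{definition}[Divergence]
A \emph{divergence} on $\Delta_n$ is a function $d:\Delta_n\times\Delta_n^*\to[0,\infty)$ that vanishes exactly when its arguments agree.
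It is \emph{regular} if $d(\cdot,\vq)$ is differentiable at $\vq$ for every $\vq$.
\end{definition}

Since $\vq$ minimizes $d(\cdot,\vq)$, a regular divergence satisfies $d(\vq+t\vw,\vq)=o(t)$ in every direction $\vw$ along the simplex.

\begin{definition}[Informations \cite{Banerjee,Chodrow}]
For functions $d:\Delta_n\times\Delta_n^*\to\R$ and $\phi:\Delta_n\to\R$, the \emph{divergence information} and the \emph{Jensen gap information} of a table are
\begin{align*}
    I_d(P)=\sum_{i=1}^m p_i\,d(\vx_i,\vq)\;,\qquad I_\phi(P)=\sum_{i=1}^m p_i\,\phi(\vx_i)-\phi(\vq)\;.
\end{align*}
We abbreviate $I_{D_f}$ to $I_f$ and call it an \emph{$f$-information}.
\end{definition}

The column profiles of $P$ form a second data set, lying in $\Delta_m$.
A divergence $e$ on $\Delta_m$ assigns to it the information $I_e(P^T)$.

\begin{definition}[Information Symmetry]
A divergence $d$ on $\Delta_n$ and a divergence $e$ on $\Delta_m$ satisfy \emph{information symmetry} if $I_d(P)=I_e(P^T)$ for every $m\times n$ table $P$.
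\end{definition}

This is different from symmetry of $d$ in its two arguments.
If $d$ is the squared Euclidean distance and $P=\frac14\left(\begin{smallmatrix}2&0\\1&1\end{smallmatrix}\right)$, then $I_d(P)=\frac18$ while $I_d(P^T)=\frac16$.

\begin{lemma}[Symmetry of $f$-Informations]\label{lm:easy}
For every $f$ and every table, $I_f(P)=I_f(P^T)$.
\end{lemma}

This well-known fact holds because both sides equal $\sum_{i,j}p_iq_jf(r_{ij})$.
For the KL divergence the common value is Shannon's mutual information, which we write as $I(P)$.
For $\chi^2$ it is the mean square contingency.
The theorems below are converses to \Cref{lm:easy}.

\section{Main Results}

Put $\norm{\vx/\vq}=\max_j x_j/q_j$, which is at least $1$.
The letter $C$ and the notation $O(\cdot)$ refer to absolute constants.
In particular, they never depend on $m$ or $n$.

\begin{theorem}\label{thm:exact}
Regular divergences $d$ on $\Delta_n$ and $e$ on $\Delta_m$ satisfy information symmetry if and only if $d=D_f$ and $e=D_f$ for a single $f\geq0$ with $f(1)=f'(1)=0$.
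This $f$ is unique, and it is convex if and only if $d$ is convex in its first argument.

More generally, if $I_d(P)$ and $I_e(P^T)$ always agree to within a factor $K\geq 1$, then there is an $f\geq0$ such that $D_f$ agrees with $d$ to within a factor $K$ and with $e$ to within a factor $K^2$.
\end{theorem}

\begin{theorem}\label{thm:ordinal}
Let $m,n\geq4$.
Let $d$ and $e$ be divergences on $\Delta_n$ and $\Delta_m$ that, in the first argument, are continuous, strictly convex, and differentiable on the interior.
Suppose that
\begin{align*}
    I_d(P)\leq I_d(Q)\iff I_e(P^T)\leq I_e(Q^T)
\end{align*}
whenever the $m\times n$ tables $P$ and $Q$ have the same marginals.
Then $d(\vx,\vq)=\alpha(\vq)D_f(\vx,\vq)$ and $e(\vy,\vp)=\beta(\vp)D_f(\vy,\vp)$ for a convex $f$ and positive functions $\alpha,\beta$.
\end{theorem}

\begin{theorem}\label{thm:stable}
Let $\eps\geq0$.
\begin{enumerate}
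\item[(a)] Let $m,n\geq3$, and let $d$ and $e$ be divergences on $\Delta_n$ and $\Delta_m$ that are continuous in the first argument.
Suppose that $\abs{I_d(P)-I_e(P^T)}\leq\eps$ for all $m\times n$ tables.
Then there are a continuous $f$ and vectors $\lambda(\vq)$ such that, for all $\vx$ and $\vq$,
\begin{align}
    \abs{d(\vx,\vq)-D_f(\vx,\vq)-\lambda(\vq)^T(\vx-\vq)}\leq C\eps\norm{\vx/\vq}\;. \label{eq:stable}
\end{align}
The analogous bound holds for $e$ with the same $f$.
\item[(b)] Let $d$ be a jointly continuous divergence on every $\Delta_n$, and suppose that $\abs{I_d(P)-I_d(P^T)}\leq\eps$ for tables of all sizes.
Then there is a continuous $f$ such that $\abs{I_d(P)-I_f(P)}\leq C\eps$ for tables of all sizes.
\end{enumerate}
\end{theorem}

The linear term in \eqref{eq:stable} contributes nothing to $I_d$.
It cannot be dropped even when $\eps=0$, as the divergence $\norm{\vx-\vq}_1+\frac12(x_1-q_1)$ shows.

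\begin{theorem}\label{thm:shannon}
Let $m,n\geq2$, and let $\phi:\Delta_n\to\R$ and $\varphi:\Delta_m\to\R$ be continuous.
If $\abs{I_\phi(P)-I_\varphi(P^T)}\leq\eps$ for all $m\times n$ tables, then there is a $c\in\R$ such that $\abs{I_\phi(P)-cI(P)}\leq C\eps$ for all $m\times n$ tables.
\end{theorem}

We begin with tables that have one rare row.
The same device recovers the KL divergence from mutual information in the study of capacity per unit cost \cite{Verdu}.
Let
\begin{align*}
    \vv_k(s)=\Big(s,\frac{1-s}{k-1},\ldots,\frac{1-s}{k-1}\Big)\in\Delta_k\;.
\end{align*}
Whenever $\vx$ and $\vq$ are given, we write $r_j=x_j/q_j$.
For $0<t<1$ with $t\vx\leq\vq$, let $P_t$ be the table whose first row is $t\vx$ and whose other rows share $\vq-t\vx$ equally.
For arbitrary functions $d$ and $e$,
\begin{align}
\begin{split}
    I_d(P_t)&=t\,d(\vx,\vq)+(1-t)\,d\Big(\frac{\vq-t\vx}{1-t},\vq\Big)\;,\\
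    I_e(P_t^T)&=\sum_j q_j\,e\big(\vv_m(tr_j),\vv_m(t)\big)\;.
\end{split}\label{eq:rare}
\end{align}

\begin{proof}[Proof of \Cref{thm:exact}]
Assume agreement to within a factor $K$, and put $f_t(r)=e(\vv_m(tr),\vv_m(t))/t\geq0$.
By \eqref{eq:rare} and regularity, $\sum_jq_jf_t(r_j)$ is within a factor $K$ of $d(\vx,\vq)+o(1)$ as $t\to0$.
Every $r\geq0$ occurs as $r_1$ for some pair $(\vx,\vq)$, so $f_t(r)$ stays bounded for each $r$.
Let $f$ be the pointwise limit of $f_t$ along a free ultrafilter on the sequence $t=1/N$.
Then $D_f$ is within a factor $K$ of $d$.

The choice $\vx=\vv_n(\frac{1+s}2)$, $\vq=\vv_n(\frac12)$ gives $0\leq f(1+s)\leq2Kd(\vx,\vq)=o(s)$.
Hence $f(1)=f'(1)=0$.
Now let $Q_t$ be the $n\times m$ table with a rare row built from $\vy\in\Delta_m$ and $\vp\in\Delta_m^*$.
The quantity $I_e(Q_t)=te(\vy,\vp)+o(t)$ is within a factor $K^2$ of
\begin{align*}
    I_f(Q_t^T)=I_f(Q_t)=tD_f(\vy,\vp)+o(t)\;.
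\end{align*}
So $e$ is within a factor $K^2$ of $D_f$.

The case $K=1$ and \Cref{lm:easy} give the equivalence.
In that case $f(r)=\lim_{t\to0}d(\vv_n(tr),\vv_n(t))/t$.
This formula proves uniqueness and shows that convexity passes from $d$ to $f$.
It passes from $f$ to $d$ by \eqref{eq:fdiv}.
\end{proof}

If $\vx$ is positive and $t$ is small, then $P_t$ is positive.
The same proof therefore covers divergences defined only on the interior, such as the reverse KL divergence.

\begin{proof}[Proof of \Cref{thm:ordinal}]
Fix $\vp$ and $\vq$.
On the positive tables with these marginals we have $I_e(P^T)=\Psi(I_d(P))$ for a strictly increasing $\Psi$.
Take such a table with $c=I_d(P)>0$.
On this set of tables $I_d$ is convex and differentiable with minimum $0$, so its gradient at $P$ is nonzero.
The directions that preserve the marginals are spanned by the patterns $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ placed on two rows and two columns.
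Choose such a pattern $Z_1$ along which the derivative is nonzero, and a pattern $Z_2$ on two other rows and two other columns.

Since the rows are disjoint, $I_d(P+sZ_1+tZ_2)=c+a(s)+b(t)$ with $a(0)=b(0)=0$.
Since the columns are disjoint, $I_e$ of the transpose splits in the same way.
The values of $a$ cover an interval $(-\delta,\delta)$.
After shrinking $\delta$, those of $b$ cover $[0,\delta)$, by strict convexity.
On these ranges,
\begin{align*}
    \Psi(c+a+b)=\Psi(c+a)+\Psi(c+b)-\Psi(c)\;.
\end{align*}
A monotone solution is affine near $c$.
Thus $\Psi$ is affine on the interval of positive values of $I_d$, and letting $P\to\vp\vq^T$ shows that it is linear.
By continuity, $I_e(P^T)=\gamma(\vp,\vq)I_d(P)$ for all tables, where $\gamma>0$.

Take $f_t$ and the ultrafilter as before, and put $\gamma_t(\vq)=\gamma(\vv_m(t),\vq)$.
By \eqref{eq:rare}, the limit $f^{\vq}=\lim f_t/\gamma_t(\vq)$ is finite on $[0,1/\min_jq_j]\supseteq[0,2]$, and $d(\cdot,\vq)=D_{f^{\vq}}(\cdot,\vq)$.
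In particular, $f^{\vq}$ does not vanish identically on $[0,2]$.
For a fixed $\vq_0$, the limit $\alpha(\vq)=\lim\gamma_t(\vq_0)/\gamma_t(\vq)$ is therefore finite and positive, and $f^{\vq}=\alpha(\vq)f$ with $f=f^{\vq_0}$.
Varying $\vq$ shows that $f$ is finite everywhere.
It is convex as a limit of convex functions, and $f(1+s)=o(s)$ as before.

The tables $Q_t$ now give
\begin{align*}
    e(\vy,\vp)+o(1)=\gamma(\vp,\vv_n(t))\,\alpha(\vv_n(t))\,\big(D_f(\vy,\vp)+o(1)\big)\;.
\end{align*}
Some $\vy$ has $D_f(\vy,\vp)>0$, because $f$ is positive somewhere on $[0,2]$.
Hence the coefficient converges to a number $\beta(\vp)\in(0,\infty)$.
\end{proof}

An additive error $\eps$ becomes $\eps/t$ in these limits, so \Cref{thm:stable} needs a different argument.
We use three lemmas on approximate functional equations.
Write
\begin{align*}
    \partial F(a,b)=F(a)+F(b)-F(a+b)\;,\qquad T_R=\{(a,b):a,b\geq0,\ a+b\leq R\}\;.
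\end{align*}
The first lemma is the bounded case of the local stability of Cauchy's equation \cite{Skof}.
The second is a local, continuous form of the stability of the cocycle equation; compare \cite{Szekelyhidi}.
We include their short proofs.

\begin{lemma}\label{lm:additive}
Let $U$ be bounded on $[0,L]$, or on $\{0,1,\ldots,L\}$, and suppose that $\abs{\partial U}\leq\delta$ wherever it is defined.
Then $\abs{U(r)-rU(L)/L}\leq3\delta$ for all $r$.
\end{lemma}
\begin{proof}
We may assume $U(L)=0$.
Let $M=\sup\abs U$.
For $r\leq L/2$ we have $\abs{U(r)}\leq(M+\delta)/2$, and for $r\geq L/2$ we have $\abs{U(r)}\leq\abs{U(L-r)}+\delta$.
Hence $M\leq M/2+3\delta/2$.
\end{proof}

\begin{lemma}\label{lm:cocycle}
Let $\psi$ be continuous on $T_R$, and suppose that
\begin{align}
    \abs{\psi(a,b)+\psi(a+b,w)-\psi(b,w)-\psi(a,b+w)}\leq\delta \label{eq:cocycle}
\end{align}
whenever $a,b,w\geq0$ and $a+b+w\leq R$.
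Then there is a continuous $F$ on $[0,R/2]$, determined by $\psi$, with $\abs{\psi-\partial F}\leq2\delta$ on $T_{R/2}$.
\end{lemma}
\begin{proof}
Rescale so that $R=2$.
Put $X(s)=\int_0^1\psi(s,w)\,dw$ and $Y(s)=\int_0^s\psi(w,1)\,dw$.
Fix $(a,b)\in T_1$, and let $N=\int_0^b[\psi(a,w+1)-\psi(a,w)]\,dw$.
Integrating \eqref{eq:cocycle} over $w\in[0,1]$ gives $\abs{\psi(a,b)-\partial X(a,b)-N}\leq\delta$.
Applying \eqref{eq:cocycle} to the triple $(a,w,1)$ and integrating over $w\in[0,b]$ gives $\abs{N+\partial Y(a,b)}\leq\delta$.
Take $F=X-Y$.
\end{proof}

The third lemma is the source of the independence of dimension in \eqref{eq:stable}.
Brudnyi and Kalton \cite{BrudnyiKalton} derived it from the Kalton--Roberts theorem on nearly additive set functions \cite{KaltonRoberts}.

\begin{lemma}[Whitney Constants of Cubes \cite{BrudnyiKalton}]\label{lm:cube}
Let $U$ be continuous on $[-1,1]^n$ with $\abs{U(\vw)+U(\vw')-2U(\frac{\vw+\vw'}2)}\leq\delta$ for all $\vw,\vw'$.
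Then $U$ is uniformly within $C\delta$ of an affine function, where $C$ does not depend on $n$.
\end{lemma}

We now construct the generator from tables with two rare rows.

\begin{lemma}\label{lm:midpoint}
Under the hypotheses of \Cref{thm:stable}(a), there is a continuous $f$ with $f(1)=0$, determined by $e$ alone, such that $E=d-D_f$ satisfies
\begin{align}
    \abs{E(\vx,\vq)+E(\vx',\vq)-2E\Big(\frac{\vx+\vx'}2,\vq\Big)}\leq C\eps\max\{\norm{\vx/\vq},\norm{\vx'/\vq}\}\;. \label{eq:midpoint}
\end{align}
The same holds for $E'=e-D_f$.
\end{lemma}
\begin{proof}
Let $\vu_k(s,s')\in\Delta_k$ have first entries $s,s'$, with the remaining mass shared equally among the other entries.
Call $4,8,16,\ldots$ the \emph{scales}.
For a scale $R$, define on $T_R$
\begin{align*}
    g_R(a,b)&=\tfrac R2\Big[e\big(\vu_m(\tfrac aR,\tfrac bR),\vu_m(\tfrac1R,\tfrac1R)\big)+e\big(\vu_m(\tfrac bR,\tfrac aR),\vu_m(\tfrac1R,\tfrac1R)\big)\Big]\;,\\
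    \psi_R(a,b)&=g_R(a,b)-g_R(a+b,0)\;.
\end{align*}
Define $h_R$ and $\xi_R$ from $d$ and $\vu_n$ in the same way.
The functions $\psi_R$ and $\xi_R$ are continuous and symmetric, and they vanish when either argument is $0$.

\emph{Exchanging mass between two rows.}
Suppose that $\vx+\vx'\leq R\vq$.
Consider the table with first rows $\vx/R$ and $\vx'/R$, whose other rows share the rest of $\vq$ equally.
For fixed $\vq$ and $R$, those other rows depend only on $\vx+\vx'$.
Apply the hypothesis to this table and to the table with its first two rows swapped, and average.
We find that
\begin{align}
    d(\vx,\vq)+d(\vx',\vq)-\sum_jq_j\,\psi_R(r_j,r_j') \label{eq:exchange}
\end{align}
is within $\eps R$ of a function of $\vx+\vx'$.
So \eqref{eq:exchange} differs by at most $2\eps R$ between any two pairs with the same sum.

\emph{The cocycle relation.}
Let $S$ be a scale, and let $z$ be a nonnegative $2\times2$ matrix whose row and column sums are at most $\min\{R,S\}$.
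Take
\begin{align*}
    \vq=\vu_n(\tfrac1S,\tfrac1S)\;,\qquad\vx=\vu_n(\tfrac{z_{11}}S,\tfrac{z_{12}}S)\;,\qquad\vx'=\vu_n(\tfrac{z_{21}}S,\tfrac{z_{22}}S)\;.
\end{align*}
Then $\vx+\vx'\leq R\vq$, where for $j\geq3$ we use $R(1-2/S)\geq2$.
The terms with $j\geq3$ in \eqref{eq:exchange} depend only on the row sums of $z$.
Multiply \eqref{eq:exchange} by $S$ and average over the two orders of the columns of $z$.
It follows that
\begin{align*}
    \xi_S(z_{11},z_{12})+\xi_S(z_{21},z_{22})-\psi_R(z_{11},z_{21})-\psi_R(z_{12},z_{22})
\end{align*}
differs by at most $2\eps RS$ between matrices with the same row and column sums.
Comparing $\left(\begin{smallmatrix}a&b\\b+w&0\end{smallmatrix}\right)$ with $\left(\begin{smallmatrix}a+b&0\\w&b\end{smallmatrix}\right)$, we obtain
\begin{align*}
    \abs{\xi_S(a,b)+\psi_R(a+b,w)-\xi_S(b,w)-\psi_R(a,b+w)}\leq2\eps RS
\end{align*}
for $a+b+w\leq\min\{R,S\}$.
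The case $w=0$ reads
\begin{align}
    \abs{\xi_S-\psi_R}\leq2\eps RS\quad\text{on }T_{\min\{R,S\}}\;. \label{eq:cross}
\end{align}
Taking $S=R$, we see that $\psi_R$ satisfies \eqref{eq:cocycle} with $\delta=6\eps R^2$.
\Cref{lm:cocycle} then gives a continuous $F_R$ with $\psi_R=\partial F_R+O(\eps R^2)$ on $T_{R/2}$.

\emph{Joining the scales.}
Adding a linear function to $F_R$ does not change $\partial F_R$.
We may thus arrange, one scale after another, that $F_{2R}(R/2)=F_R(R/2)$.
By \eqref{eq:cross}, $\partial(F_{2R}-F_R)=O(\eps R^2)$ on $T_{R/2}$.
\Cref{lm:additive} gives $F_{2R}-F_R=O(\eps R^2)$ on $[0,R/2]$.
Let $f$ equal $F_4$ on $[0,2]$, and $F_R$ on $[R/4,R/2]$ for $R\geq8$.
Then $f$ is continuous, and a geometric sum shows that $f-F_R=O(\eps R^2)$ on $[0,R/2]$.

Given $(a,b)\in T_{R/2}$, let $S\leq R$ be the least scale with $a+b\leq S/2$.
Then $S\leq4(1+a+b)$ and $\psi_S(a,b)=\partial f(a,b)+O(\eps S^2)$.
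By \eqref{eq:cross}, each of $\psi_R-\xi_S$, $\xi_S-\psi_S$ and $\xi_R-\psi_S$ is $O(\eps RS)$ at $(a,b)$.
Hence
\begin{align}
    \abs{\psi_R-\partial f}+\abs{\xi_R-\partial f}\leq C\eps R\,(1+a+b)\quad\text{on }T_{R/2}\;. \label{eq:glued}
\end{align}
Subtract a linear function from $f$ so that $f(1)=0$.
This preserves \eqref{eq:glued}.

\emph{Conclusion.}
Let $\rho$ be the maximum in \eqref{eq:midpoint}, and choose a scale $R\in[4\rho,8\rho)$.
Compare \eqref{eq:exchange} for the pair $(\vx,\vx')$ and for two copies of its midpoint.
By \eqref{eq:glued}, replacing $\psi_R$ with $\partial f$ costs $O(\eps R)$, because $\sum_jq_j(1+r_j+r_j')=3$.
The result is \eqref{eq:midpoint}.
The transposed argument uses $\xi_R$ in place of $\psi_R$ and gives the bound for $E'$.
\end{proof}

\begin{proof}[Proof of \Cref{thm:stable}(a)]
Take $f$, $E$ and $E'$ from \Cref{lm:midpoint}, and fix $\vq$.
For $\vw\in[-1,1]^n$, define $\vx(\vw)\in\Delta_n$ by the ratios $r_j=1+\frac12(w_j-\vq^T\vw)\in[0,2]$.
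By \eqref{eq:midpoint} and \Cref{lm:cube}, $E(\vx(\vw),\vq)$ is within $O(\eps)$ of an affine function of $\vw$.
This function may be taken linear, since $E(\vq,\vq)=0$.
Every $\vx$ with $\max_j\abs{r_j-1}\leq\frac12$ equals $\vx(\vw)$ for $w_j=2(r_j-1)$.
After subtracting a term $\lambda(\vq)^T(\vx-\vq)$ from $E$, we therefore have $E=O(\eps)$ for all such $\vx$.

Make the same adjustment to $E'$.
By \Cref{lm:easy}, the adjusted functions satisfy $\abs{I_E(P)-I_{E'}(P^T)}\leq\eps$.
Taking $\vx'=\vq$ in \eqref{eq:midpoint} gives
\begin{align}
    E(\vx,\vq)=2E\Big(\frac{\vx+\vq}2,\vq\Big)+O(\eps\norm{\vx/\vq})\;, \label{eq:halve}
\end{align}
so $E=O(\eps)$ whenever $\norm{\vx/\vq}\leq2$.
The same statements hold for $E'$.

Fix $L>2$.
Let $M$ be the supremum of $\abs{E(\vx,\vq)}/\norm{\vx/\vq}$ and of $\abs{E'(\vy,\vp)}/\norm{\vy/\vp}$ over all pairs for which the denominator is at most $L$.
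Iterating \eqref{eq:halve} shows that $M$ is finite.
It remains to bound $M$ independently of $L$.

Suppose that $\rho=\norm{\vx/\vq}\in(2,L]$, and apply \eqref{eq:rare} to $E$ and $E'$ with $t=1/\rho$.
All ratios outside the first row of $P_t$ are at most $2$.
Those rows, and the columns with $r_j\leq2$, thus contribute $O(\eps)$ in total.
Hence
\begin{align}
    \abs{E(\vx,\vq)}\leq\rho\sum_{j:\,r_j>2}q_j\abs{E'\big(\vv_m(r_j/\rho),\vv_m(1/\rho)\big)}+C\eps\rho\;. \label{eq:transfer}
\end{align}
For $2<r\leq\rho$, the pair $(\vv_m(r/\rho),\vv_m(1/\rho))$ has exactly one ratio above $2$, namely $r$.
The transposed form of \eqref{eq:transfer} gives
\begin{align*}
    \abs{E'\big(\vv_m(r/\rho),\vv_m(1/\rho)\big)}\leq\frac r\rho\abs{E\big(\vv_n(1),\vv_n(1/r)\big)}+C\eps r\leq\frac{Mr^2}\rho+C\eps r\;.
\end{align*}
Insert this into \eqref{eq:transfer}, using $\sum_jq_jr_j=1$ and $r^2\leq4(r-1)^2$ for $r>2$.
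We get
\begin{align*}
    \abs{E(\vx,\vq)}\leq4M\chi^2(\vx,\vq)+C\eps\rho\;,
\end{align*}
which also holds when $\rho\leq2$.

Apply this bound at the point $\vq+(\vx-\vq)/8$, where $\chi^2$ is $64$ times smaller, and return to $\vx$ by three uses of \eqref{eq:halve}.
Since $\chi^2(\vx,\vq)\leq\rho$,
\begin{align*}
    \abs{E(\vx,\vq)}\leq\tfrac12M\chi^2(\vx,\vq)+C\eps\rho\leq\big(\tfrac12M+C\eps\big)\rho\;.
\end{align*}
The same bound holds for $E'$.
Thus $M\leq\frac12M+C\eps$, and \eqref{eq:stable} follows because $L$ was arbitrary.
\end{proof}

For part (b), apply part (a) with $m=3$ and each $n\geq3$.
The generator is determined by $d$ on $\Delta_3$, so it is the same function $f_0$ for every $n$.
Put $J=I_d-I_{f_0}$, which is the divergence information of $d-D_{f_0}$.
It has the following properties.
\begin{enumerate}
    \item[(i)] $\abs{J(P)-J(P^T)}\leq\eps$.
    \item[(ii)] $J$ is unchanged when rows are permuted or split into proportional parts. By (i), any combination of these operations on columns changes $J$ by at most $2\eps$.
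    \item[(iii)] If tables $P_k$ share a column marginal and positive weights $w_k$ sum to $1$, then stacking the matrices $w_kP_k$ gives a table with $J=\sum_kw_kJ(P_k)$.
    \item[(iv)] $J(P)=O(\eps)$ if all ratios of $P$ are at most $2$. This follows from \eqref{eq:stable}, after splitting a column if there are only two.
\end{enumerate}
The \emph{spectrum} of $P$ is the probability measure $\nu_P$ that gives mass $p_iq_j$ to each ratio $r_{ij}$.
It has mean $1$, and $I_f(P)=\int f\,d\nu_P$.

\begin{lemma}\label{lm:spectrum}
Let $P_k$ and $Q_l$ be finitely many tables with rational marginals.
Suppose that $\sum_kw_k\nu_{P_k}=\sum_lw_l'\nu_{Q_l}$ with positive rational weights.
Then
\begin{align*}
    \Big|\sum_kw_kJ(P_k)-\sum_lw_l'J(Q_l)\Big|\leq C\eps\sum_kw_k\;.
\end{align*}
\end{lemma}
\begin{proof}
Normalize so that $\sum_kw_k=1$, and call the common mixture $\nu$.
Split columns until every $P_k$ has the uniform column marginal on $N$ letters.
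Stack all $N$ cyclic column shifts of all these tables, with weights $w_k/N$.
Then split rows until the row marginal is uniform on $N'$ letters.
By (ii) and (iii), the resulting table $P$ has $J(P)=\sum_kw_kJ(P_k)+O(\eps)$.

In every column of $P$, the $N'$ ratios have empirical distribution $\nu$.
Average (i) over all permutations of the rows of $P$.
This shows that $J(P)$ is within $\eps$ of the mean of $(d-D_{f_0})(\vy,\vp)$, where $\vp$ is uniform and $\vy$ runs over the rearrangements of a column profile.
That mean depends only on $\nu$ and $N'$.
We can use the same $N'$ for the tables $Q_l$.
\end{proof}

\begin{proof}[Proof of \Cref{thm:stable}(b)]
For an integer $k\geq1$ and $r\in[k,k+2]$, let $P_{k,r}$ be the $(k+1)\times(k+1)$ table with both marginals $(\frac1{4k},\ldots,\frac1{4k},\frac34)$ whose leading $k\times k$ block has ratio $r$ on the diagonal and $0$ elsewhere.
The marginals determine the remaining entries, and their ratios lie in $[0,\frac43]$.
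Thus $16k\,\nu_{P_{k,r}}$ is a unit mass at $r$ plus a measure on $[0,2]$.

Let $P$ have rational marginals.
For each value $r>2$ among its ratios, choose $k=k(r)$ with $r\in[k,k+2]$, and put $w_r=16k\,\nu_P(\{r\})$.
Then $\sum_rw_r\leq16$, since $\nu_P$ has mean $1$.
The signed measure
\begin{align*}
    \sigma=\nu_P-\sum_rw_r\,\nu_{P_{k(r),r}}
\end{align*}
is supported in $[0,2]$, has rational masses and total variation at most $17$, and annihilates the function $r-1$.
Its positive and negative parts therefore give $r-1$ the same integral $\tau\in[-17,17]$.
Add to both parts a mass $17$ at $1-\tau/17$.
Each becomes a rational multiple, at most $34$, of a probability measure on $[0,2]$ with mean $1$ and rational masses.
Such a measure is the spectrum of a circulant table.
\Cref{lm:spectrum} and (iv) now give
\begin{align}
    J(P)=\sum_{r>2}\nu_P(\{r\})\,16k(r)\,J(P_{k(r),r})+O(\eps)\;. \label{eq:canonical}
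\end{align}

Let $\theta_k(r)=\max\{0,1-\abs{r-k-1}\}$, and define
\begin{align*}
    f_1(r)=\sum_{k\geq1}\theta_k(r)\,16k\,J(P_{k,r})\;.
\end{align*}
This function is continuous and vanishes on $[0,1]$.
By (iv) it is $O(\eps)$ on $[0,2]$.
For $r\geq2$ the numbers $\theta_k(r)$ sum to $1$.
Averaging \eqref{eq:canonical} over the choices of $k(r)$ with these probabilities gives $J(P)=I_{f_1}(P)+O(\eps)$.
By continuity this extends to all tables, and we take $f=f_0+f_1$.
\end{proof}

\begin{proof}[Proof of \Cref{thm:shannon}]
By continuity, the hypothesis extends to matrices with zero rows or columns.
We may assume $m\leq n$, and we regard $\Delta_m$ as a face of $\Delta_n$.
After subtracting affine functions, $\phi$ and $\varphi$ vanish at the vertices.

Tables with one entry in each row and in each of the first $m$ columns show that $\abs{\phi(\vq)-\varphi(\pi\vq)}\leq\eps$ for all $\vq\in\Delta_m$ and all permutations $\pi$.
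The average $G$ of $-\varphi$ over permutations is therefore within $O(\eps)$ of both $-\phi$ and $-\varphi$ on $\Delta_m$.
We view $G$ as a function of unordered probability vectors with at most $m$ nonzero entries.
It suffices to prove that $G=cH+O(\eps)$, where $H$ is Shannon entropy.

Suppose that the entries of $\vq$ are partitioned into groups with masses $\vp$ and normalized contents $\vx_i$.
The corresponding table has one entry in each column, and it gives
\begin{align}
    G(\vq)=G(\vp)+\sum_ip_i\,G(\vx_i)+O(\eps)\;. \label{eq:grouping}
\end{align}
This relation is preserved when a multiple of $H$ is subtracted from $G$.

\emph{Two letters.}
Let $\psi(a,b)=(a+b)\,G(\frac a{a+b},\frac b{a+b})$, with $\psi(0,0)=0$.
The table proportional to $\left(\begin{smallmatrix}b&a\\w&0\end{smallmatrix}\right)$ shows that $\psi$ satisfies \eqref{eq:cocycle} with $R=2$ and $\delta=O(\eps)$.
So $\psi=\partial F+O(\eps)$ on $T_1$ for a continuous $F$, and we may assume $F(1)=0$.
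Since $\psi$ is homogeneous, \Cref{lm:additive} applies to $r\mapsto F(sr)-sF(r)$ for each $s\in[0,1]$.
It gives
\begin{align}
    F(sr)=sF(r)+rF(s)+O(\eps)\;,\qquad r,s\in[0,1]\;. \label{eq:leibniz}
\end{align}
By \eqref{eq:leibniz}, \Cref{lm:additive} applies in turn to $t\mapsto2^tF(2^{-t})$ on $[0,1]$.
Hence, for a suitable $c$, the function $U(r)=F(r)+cr\log r$ vanishes at $\frac12$ and is $O(\eps)$ on $[\frac12,1]$.
Taking $s=\frac12$ in \eqref{eq:leibniz} gives $U(r/2)=U(r)/2+O(\eps)$.
Therefore $\sup\abs U\leq\frac12\sup\abs U+C\eps$.
After subtracting $cH$, we have $G=O(\eps)$ on vectors with two entries.

\emph{Uniform vectors.}
Let $G_N$ be the value of $G$ at the uniform vector on $N\leq m$ letters.
By \eqref{eq:grouping}, $G_{2^{i+j}}=G_{2^i}+G_{2^j}+O(\eps)$ whenever $2^{i+j}\leq m$.
The discrete case of \Cref{lm:additive} gives $G_{2^i}=\kappa i+O(\eps)$ for some $\kappa$, and $i=1$ shows that $\kappa=O(\eps)$.
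Subtract $\kappa H/\log2$ from $G$.
Then $G_{2^i}=O(\eps)$, and $G$ is still $O(\eps)$ on two letters.

If $N=2^i+N'$ with $0<N'<2^i$, then \eqref{eq:grouping} gives $\abs{G_N}\leq\frac12\abs{G_{N'}}+C\eps$.
So $G_N=O(\eps)$ for all $N\leq m$.
One more use of \eqref{eq:grouping} gives $G=O(\eps)$ on vectors whose nonzero entries are equal with at most one exception.

\emph{General vectors.}
We may assume $m\geq3$.
Let $k=\lfloor m/3\rfloor$, and let $M$ be the maximum of $\abs G$ on vectors with at most $k$ entries.
Given such a vector $\vq$, cut each entry into pieces of size $1/(2k)$ and one smaller remainder.
The refined vector $\tilde\vq$ has at most $3k\leq m$ entries.
Grouping it by the original entries gives $G(\tilde\vq)=G(\vq)+O(\eps)$.
There are at most $k$ remainders, and their total mass is at most $\frac12$.
Grouping $\tilde\vq$ into full pieces and remainders thus gives $\abs{G(\tilde\vq)}\leq\frac12M+C\eps$.
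Hence $M=O(\eps)$.

Finally, any $\vq\in\Delta_m$ splits into at most five groups of at most $k$ entries.
In \eqref{eq:grouping} each $G(\vx_i)$ is then $O(\eps)$.
So is $G(\vp)$, by at most three further uses of \eqref{eq:grouping} and the two-letter case.
\end{proof}

\section{Discussion}

Mutual information can be computed as a Jensen gap over the rows of a table, as a mean divergence over the rows, or as a mean divergence over the columns.
Agreement of the first two computations characterizes Bregman divergences \cite{Chodrow}.
By \Cref{thm:exact}, agreement of the last two characterizes $f$-divergences among regular divergences.
Requiring both leaves only multiples of the KL divergence.
That exact statement is classical in substance \cite{Tverberg,AczelDaroczy}, and \Cref{thm:shannon} adds a bound that is linear in the error and independent of the alphabets.
For the stability of the related equation for entropies of degree $\alpha\neq1$, see \cite{Maksa}.

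The result also gives a route to data processing.
Suppose that $d$ is regular and convex in its first argument, so that merging two rows never increases $I_d$.
Under information symmetry, $d$ is an $f$-divergence with convex generator.
It is then jointly convex and contracts under every Markov kernel, although neither property was assumed.

The weight $\norm{\vx/\vq}$ in \eqref{eq:stable} has the right order.
Take $e=\chi^2$ and $d=\chi^2+\eps(x_1-q_1)^2/q_1$, whose informations differ by at most $\eps$.
Let $\vq=\vu_n(t,t)$ with $t\leq\frac13$, and form second differences at $s=0,\frac12,1$ along the two lines $\vu_n(s,0)$ and $\vu_n(0,s)$.
They are equal for any $f$-divergence plus a linear term, but for $d$ they differ by $\eps/(2t)$.
The error is therefore at least $\eps/(16t)$ at a point where $\norm{\vx/\vq}\leq1/t$.

Some cases remain unsettled.
On a single pair of alphabets, \eqref{eq:stable} gives $\abs{I_d-I_f}\leq C\eps\min\{m,n\}$, because $\sum_ip_i\max_jr_{ij}\leq\min\{m,n\}$.
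We have removed the last factor when the hypothesis holds on all alphabets, and for Jensen gaps, but not in general.
We have also not proved \Cref{thm:stable}(a) when an alphabet has two letters, or \Cref{thm:ordinal} when one has fewer than four.

\end{document}
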